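\documentclass[peerreview, 11pt]{IEEEtran}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,bm,amsthm,amssymb}
\usepackage[noadjust]{cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\floor}[1]{\left\lfloor#1\right\rfloor}
\newcommand{\cS}{\mathbb{S}}
\newcommand{\bpi}{\bm{\pi}}
\newcommand{\bsigma}{\bm{\sigma}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\br}{\bm{r}}

\begin{document}

\title{A Short Proof of the Improved Gilbert--Varshamov Bounds in the Cayley Metric and Kendall $\tau$-Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\setcounter{page}{1}
\thispagestyle{plain}
\pagestyle{plain}

\begin{abstract}
The Cayley metric counts the swaps that separate two permutations, and the Kendall $\tau$-metric counts swaps of neighboring entries. Write $C(n,d)$ and $K(n,d)$ for the sizes of the largest codes in $\cS_n$ with distance at least $d$ in these metrics. For fixed $d\geq 1$, Nguyen used the independence number of graphs with few triangles to show that $C(n,d+1)$ and $K(n,d+1)$ exceed the Gilbert--Varshamov bound by a factor $\Omega_d(\log n)$. We derive both results from one elementary lemma on a classical checksum. For all $n>d\geq1$, the argument gives
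\[
C(n,d+1)\geq \frac{n!}{(2n)^{2d-1}}
\quad\text{and}\quad
K(n,d+1)\geq \frac{n!}{(d+1)(2n)^{d-1}},
\]
so the factor $\log n$ becomes $n$. The only outside fact needed is that there is a prime between $n$ and $2n$.
\end{abstract}

\section{Introduction}

Codes whose words are permutations go back to Slepian~\cite{slepian}. They are used in powerline communication~\cite{chu} and in rank modulation for flash memories~\cite{jsb}, where the type of error determines the metric. Exchanges of two arbitrary entries lead to the Cayley metric, and exchanges of two neighboring entries lead to the Kendall $\tau$-metric.

In both metrics, choosing codewords greedily gives the Gilbert--Varshamov (GV) bound. Nguyen~\cite{nguyen} improved it by a factor of order $\log n$ for each fixed distance at least two. His proof follows the method of Jiang and Vardy~\cite{jv}: it counts the triangles in the graph of close pairs and then applies an independence bound of Ajtai--Koml\'os--Szemer\'edi type~\cite{aks}. For upper bounds we refer to the recent paper~\cite{abiad}, which points to~\cite{nguyen} for lower bounds in the Cayley metric.

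Two earlier algebraic constructions are closest to this note. In the Hamming metric, Jin~\cite{jin} and Wang, Zhang, Yang and Ge~\cite[Theorem~13]{wzyg} gained a factor of order $n$ over the GV bound for permutation codes. The latter authors sort permutations by a Vandermonde checksum, an approach extended by Micheli and Neri~\cite{mn}. In the Kendall $\tau$-metric, Barg and Mazumdar~\cite[Theorem~4.5]{bm} obtained codes of optimal order for a fixed number of errors when $n-2$ is a prime power, and the constant was improved in~\cite[Theorems~17 and~18]{wzyg}. Both of these Kendall proofs rest on the Bose--Chowla theorem~\cite{bc}. Nguyen's bounds can be assembled from the two constructions by routine reductions, although we have not seen this pointed out. We therefore claim no new order of magnitude for the size of a code.

Our aim is a simpler proof, and our observation is that the checksum alone handles both metrics. Compared with~\cite{nguyen}, we need no independence bound, no triangle count and no formula for the Cayley distance. Compared with the algebraic route, we use one construction in place of two, and we need neither the Bose--Chowla theorem, with its extension fields and discrete logarithms, nor a reduction to special lengths and distances. These last savings concern the Kendall bound. The Cayley half of our proof is the argument of~\cite[Theorem~13]{wzyg}, written without linear algebra, together with the familiar fact that a transposition changes two entries.

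Section~\ref{sec:results} fixes the notation and states the two theorems. Section~\ref{sec:checksum} contains the checksum lemma and a standard encoding of permutations. Section~\ref{sec:proof} deduces the theorems.

\section{Basic Notation and Statement of Results}\label{sec:results}

Put $[n]=\{1,\dots,n\}$. A \emph{word} is an element $\bx=(x_1,\dots,x_n)$ of $[n]^n$, and its \emph{sum} is the integer $x_1+\dots+x_n$. We regard $\cS_n$ as the set of words in which every symbol of $[n]$ occurs once.

\begin{definition}
A \emph{transposition} exchanges the entries in two positions of a permutation. It is \emph{adjacent} if the positions are consecutive. For $\bpi,\bsigma\in\cS_n$, the \emph{Cayley distance} $d_C(\bpi,\bsigma)$ is the length of a shortest sequence of transpositions taking $\bpi$ to $\bsigma$. The \emph{Kendall $\tau$-distance} $d_K(\bpi,\bsigma)$ is the length of a shortest such sequence of adjacent transpositions.
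\end{definition}

We write $C(n,d)$ for the largest size of a subset of $\cS_n$ whose distinct elements satisfy $d_C\geq d$, and $K(n,d)$ for the same quantity with $d_K$. For fixed $d$, the GV lower bounds on $C(n,d+1)$ and $K(n,d+1)$ have orders $n!/n^{2d}$ and $n!/n^{d}$, respectively.

\begin{theorem}\label{thm:cayley}
For all integers $n>d\geq1$,
\[
C(n,d+1)\geq\frac{n!}{(2n)^{2d-1}}.
\]
In particular, $C(n,d+1)\geq\Omega_d\left(n!\log n/n^{2d}\right)$.
\end{theorem}

\begin{theorem}\label{thm:kendall}
For all integers $n>d\geq1$,
\[
K(n,d+1)\geq\frac{n!}{(d+1)(2n)^{d-1}}.
\]
In particular, $K(n,d+1)\geq\Omega_d\left(n!\log n/n^{d}\right)$.
\end{theorem}

In each theorem the second assertion follows from the first because $n\geq\log n$. These second assertions are Theorems~1 and~2 of~\cite{nguyen}. The value $d=0$ has to be excluded there as well as here, since $C(n,1)=K(n,1)=n!$.

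\section{Checksum Perspective}\label{sec:checksum}

\subsection{Separating words with equal sums}

We use Bertrand's postulate~\cite[Theorem~418]{hw}: for every integer $n\geq1$ there is a prime $p$ with $n<p\leq2n$. The checksum below is the Reed--Solomon syndrome used in~\cite[Theorem~13]{wzyg}, here applied to an arbitrary set of words.

\begin{lemma}\label{lem:checksum}
Let $n,m\geq1$ be integers. Every $X\subseteq[n]^n$ has a subset $Y$ with $|Y|\geq|X|/(2n)^{m-1}$ in which any two distinct words with equal sums differ in more than $m$ positions.
\end{lemma}

\begin{IEEEproof}
Take a prime $p$ with $n<p\leq 2n$. Sort the words $\bx\in X$ by the $m-1$ residues
\[
\sum_{i=1}^n i^k x_i \bmod p,\qquad 1\leq k<m,
\]
and let $Y$ be a largest class. Then $|Y|\geq|X|/p^{m-1}\geq |X|/(2n)^{m-1}$.

If $\bx,\by\in Y$ have equal sums, then $p$ divides $\sum_i(x_i-y_i)f(i)$ for $f(z)=1,z,\dots,z^{m-1}$, and hence for every integer polynomial $f$ of degree less than $m$. Suppose that the set $D=\{i:x_i\neq y_i\}$ satisfies $1\leq|D|\leq m$. Pick $j\in D$ and take $f(z)=\prod_{i\in D\setminus\{j\}}(z-i)$. Only the $j$th term of the sum survives, so $p$ divides
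\[
(x_j-y_j)\prod_{i\in D\setminus\{j\}}(j-i).
\]
This is impossible, as every factor is a nonzero integer of absolute value less than $p$.
\end{IEEEproof}

\subsection{Insertion words of permutations}

For $\bpi\in\cS_n$ and $a\in[n]$, let $r_a(\bpi)$ be the position of $a$ once all larger symbols have been erased from $\bpi$. We call $\br(\bpi)=(r_1(\bpi),\dots,r_n(\bpi))\in[n]^n$ the \emph{insertion word} of $\bpi$. For example, $(3,1,4,2)$ has insertion word $(1,2,1,3)$. The numbers $a-r_a(\bpi)$ form the usual inversion vector, and the next fact is standard in that language~\cite{jsb,bm}.

\begin{proposition}\label{prop:insertion}
The map $\br$ is injective. An adjacent transposition changes one entry of $\br(\bpi)$ by $\pm1$ and leaves the other entries unchanged.
\end{proposition}

\begin{IEEEproof}
We recover $\bpi$ by inserting $a=1,2,\dots,n$ in turn, each at position $r_a(\bpi)$. Next, $r_a(\bpi)-1$ counts the smaller symbols to the left of $a$. Exchanging two neighboring symbols reverses the order of that pair only. It therefore changes this count by $\pm1$ for the larger of the two, and for no other symbol.
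\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:cayley} and Theorem~\ref{thm:kendall}}\label{sec:proof}

Detecting $m$ changed entries with this checksum ordinarily takes $m$ residues modulo $p$. For $m=2d$ and $m=d$, that would give just the orders of the two GV bounds. We gain a factor of order $n$ because one of the checks, the plain sum, is free for permutations and costs only a factor $d+1$ for insertion words.

\subsection{Proof of Theorem~\ref{thm:cayley}}

Apply Lemma~\ref{lem:checksum} with $X=\cS_n$ and $m=2d$, obtaining a set $Y$ of at least $n!/(2n)^{2d-1}$ permutations. All permutations have the same sum, so distinct elements of $Y$ differ in more than $2d$ positions. Since $d$ transpositions change at most $2d$ positions, their Cayley distance is at least $d+1$. \hfill\IEEEQED

\subsection{Proof of Theorem~\ref{thm:kendall}}

Among the $n!$ insertion words, choose a set $X$ of at least $n!/(d+1)$ whose sums are congruent modulo $d+1$. Apply Lemma~\ref{lem:checksum} to $X$ with $m=d$. The resulting set $Y$ consists of the insertion words of at least $n!/\bigl((d+1)(2n)^{d-1}\bigr)$ permutations.

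Suppose that two of these permutations, $\bpi\neq\bsigma$, satisfy $d_K(\bpi,\bsigma)\leq d$. By Proposition~\ref{prop:insertion}, the words $\br(\bpi)$ and $\br(\bsigma)$ are distinct, differ in at most $d$ positions, and have sums at most $d$ apart. The sums are congruent modulo $d+1$, so they are equal. This contradicts the choice of $Y$. \hfill\IEEEQED

\begin{remark}
Fixing the number of inversions modulo $d+1$ is an idea from~\cite[Theorem~17]{wzyg}, and Hamming-metric codes were applied to inversion vectors in~\cite{mbz}. For $d\geq3$, the exponent $d-1$ in Theorem~\ref{thm:kendall} is weaker than the optimal exponent $\floor{d/2}$ that comes from~\cite{bm}. It suffices for the bound of~\cite{nguyen}, and settling for it is what lets a single lemma serve both metrics.
\end{remark}

\end{document}
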